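# A short proof of the recovery criterion for hybrid ℓ₁ imaging of localized scatterers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the exact recovery theorem of Chai, Moscoso and Papanicolaou for imaging with the singular value decomposition and ℓ₁ minimization. It concerns point scatterers on a grid and noiseless data in the Born approximation. It states that recovery is exact when the normalized imaging matrix $[I+E\ \ S]$ satisfies $\|E\|_1+\|S\|_1<1$. We prove it in three lines from the triangle inequality, for arbitrary complex reflectivities. The proof needs no dual certificate, matrix inverse or recovery lemma, and is a shortened form of the classical null space argument. We also show that their single illumination theorem, which assumes small mutual coherence, follows from the same statement.

## 1. Introduction

In this paper we consider the recovery of $M$ point scatterers, located on a grid of $K$ points, from narrow band echoes recorded at an array. When multiple scattering is neglected, the reflectivities satisfy an underdetermined linear system. One selects the solution of least ℓ₁ norm and asks whether it is the true one.

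Chai, Moscoso and Papanicolaou [3] introduced a hybrid method in which the singular value decomposition (SVD) of the response matrix reduces the system to $M$ equations. After normalization its matrix is written as $[I+E\ \ S]$, where the first block corresponds to the scatterers and the second to the empty grid points. Their main result [3, Theorem 4.1], restated in [4], is that recovery from noiseless data is exact if $\|S\|_1<1-\|E\|_1$. For a single illumination they obtain exact recovery when the mutual coherence is below $1/(2M)$ [3, Theorem 3.1].

Results of this kind have been proved in three ways. In [3], the authors construct a dual vector and appeal to an optimality criterion from [2]; see also [10, 16]. In [15], Tropp gives a recovery condition involving a pseudoinverse, which is then estimated by a Neumann series. This route leads to the Gram matrix version of the above inequality, due to Dossal and Mallat [8] and Gribonval and Nielsen [12]; see the account in [5]. The third and most elementary way [7, 6, 11] is to show that no nonzero null vector has half or more of its ℓ₁ mass on the support. It is used in the textbook [9] and in the recent exposition [14].

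Our proof is closest to the third. We start from the fact that a vector with no larger norm than the true one has no more error off the support than on it. This is the cone inequality, which goes back at least to [7] and is also a starting point of [1]. Both blocks $E$ and $S$ can then be estimated against a single number, the error on the support. The constraint bounds this number by $\|E\|_1+\|S\|_1$ times itself, so it vanishes. The inequalities are classical, and our contribution is only the shorter path to the theorem.

Section 2 fixes the model and the notation. Section 3 reduces single illumination imaging to the main theorem, which is proved in section 4. In section 5 we compare the proof with the earlier ones, and section 6 concludes.

## 2. The imaging model

We use the model of [3]. An array has transducers at $\mathbf x_1,\dots,\mathbf x_N$, and the image window has grid points $\mathbf y_1,\dots,\mathbf y_K$. At wavenumber $\kappa$, the Green's function vector of $\mathbf y_k$ and its normalization are

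$$
\widehat{\mathbf g}_k=\left(\frac{e^{i\kappa|\mathbf x_r-\mathbf y_k|}}{4\pi|\mathbf x_r-\mathbf y_k|}\right)_{r=1}^N,
\qquad
\mathbf g_k=\frac{\widehat{\mathbf g}_k}{\|\widehat{\mathbf g}_k\|_{\ell_2}}.
$$

Let $1\le M\le N<K$, and number the grid so that the scatterers are at $\mathbf y_1,\dots,\mathbf y_M$. Their reflectivities $\alpha_1,\dots,\alpha_M$ may be complex. As in [3, section 4.1], the known normalizing factors are absorbed into the unknown, which becomes

$$
\boldsymbol\rho_0=(\mathbf a,\mathbf 0)\in\mathbb C^M\times\mathbb C^{K-M},
\qquad a_k=\alpha_k\|\widehat{\mathbf g}_k\|_{\ell_2}^2 .
$$

In the Born approximation and without noise, the response matrix is

$$
P=\sum_{k=1}^K\rho_{0k}\,\mathbf g_k\mathbf g_k^T. \tag{1}
$$

We write $T$ for the transpose and $*$ for the conjugate transpose. For a matrix $C$ with columns $\mathbf c_k$ we set $\|C\|_1=\max_k\|\mathbf c_k\|_{\ell_1}$, so that

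$$
\|C\mathbf z\|_{\ell_1}\le\sum_k|z_k|\,\|\mathbf c_k\|_{\ell_1}\le\|C\|_1\|\mathbf z\|_{\ell_1}. \tag{2}
$$

All minimizations are over $\mathbb C^K$. A unique minimizer remains so over any subset containing it, so real unknowns are covered as well.

## 3. Imaging with a single illumination

An illumination $\mathbf f\in\mathbb C^N$ produces the data $\mathbf b=P\mathbf f$. By (1) we have $\mathbf b=\mathcal G\boldsymbol\gamma_0$, where $\mathcal G=[\mathbf g_1\cdots\mathbf g_K]$ and $\gamma_{0k}=(\mathbf g_k^T\mathbf f)\rho_{0k}$. The vector $\boldsymbol\gamma_0$ determines the reflectivity at every illuminated point, that is, wherever $\mathbf g_k^T\mathbf f\ne0$. Problem (16) of [3] is

$$
\min\|\boldsymbol\gamma\|_{\ell_1}\quad\text{subject to}\quad\mathcal G\boldsymbol\gamma=\mathbf b. \tag{3}
$$

It needs no separate analysis. We deduce exact recovery from Theorem 4.1 below, whose proof is independent of this section.

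**Theorem 3.1.** *Suppose that $|\mathbf g_j^*\mathbf g_k|\le\epsilon$ whenever $j\le M$ and $k\ne j$. If $(2M-1)\epsilon<1$, then $\boldsymbol\gamma_0$ is the only minimizer of (3).*

*Proof.* Write $[\mathbf g_1\cdots\mathbf g_M]^*\mathcal G=[I+E\ \ S]$. The diagonal of $E$ is zero, so $\|E\|_1+\|S\|_1\le(M-1)\epsilon+M\epsilon<1$. Every $\boldsymbol\gamma$ feasible for (3) satisfies $[I+E\ \ S]\boldsymbol\gamma=[I+E\ \ S]\boldsymbol\gamma_0$. By Theorem 4.1, it either equals $\boldsymbol\gamma_0$ or has larger ℓ₁ norm. ∎

**Remark 3.2.** This contains [3, Theorem 3.1], where $\epsilon M<1/2$ is assumed. The threshold $(2M-1)\epsilon<1$ is the classical one of [6, 11]. Multiplying the constraint on the left to obtain an approximate identity is a standard device, developed systematically in [13].

## 4. The hybrid ℓ₁ method

The matrix $P$ has rank at most $M$. Let $(\sigma_j,U_j,V_j)$, $j=1,\dots,M$, be its $M$ leading singular values with their left and right singular vectors, numbered in any order. The hybrid method illuminates with $V_j$ and projects the echo on $U_j$. Its $M\times K$ matrix and its data are

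$$
\mathcal B_{jk}=(U_j^*\mathbf g_k)(\mathbf g_k^TV_j),
\qquad
\mathbf b_\sigma=(\sigma_1,\dots,\sigma_M)^T. \tag{4}
$$

By (1), $(\mathcal B\boldsymbol\rho_0)_j=U_j^*PV_j=\sigma_j$. Thus $\mathbf b_\sigma=\mathcal B\boldsymbol\rho_0$, and the normalized problem (30) of [3] is

$$
\min\|\boldsymbol\rho\|_{\ell_1}\quad\text{subject to}\quad\mathcal B\boldsymbol\rho=\mathcal B\boldsymbol\rho_0. \tag{5}
$$

### 4.1. Exact recovery

As in [3], the $M\times M$ matrix $E$ and the $M\times(K-M)$ matrix $S$ are defined by $\mathcal B=[I+E\ \ S]$. Applied to the matrix (4), the next statement gives [3, Theorem 4.1].

**Theorem 4.1.** *Let $\mathcal B=[I+E\ \ S]$ be any complex $M\times K$ matrix with*

$$
\|E\|_1+\|S\|_1<1. \tag{6}
$$

*Then, for every $\mathbf a\in\mathbb C^M$, the vector $\boldsymbol\rho_0=(\mathbf a,\mathbf 0)$ is the only minimizer of (5).*

*Proof.* Let $\boldsymbol\rho=(\mathbf a-\mathbf u,\mathbf v)$ be feasible, with $\|\boldsymbol\rho\|_{\ell_1}\le\|\boldsymbol\rho_0\|_{\ell_1}$. Then

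$$
\|\mathbf v\|_{\ell_1}\le\|\mathbf a\|_{\ell_1}-\|\mathbf a-\mathbf u\|_{\ell_1}\le\|\mathbf u\|_{\ell_1}. \tag{7}
$$

The constraint reads $\mathbf u=S\mathbf v-E\mathbf u$, so (2) and (7) give

$$
\|\mathbf u\|_{\ell_1}\le(\|S\|_1+\|E\|_1)\,\|\mathbf u\|_{\ell_1}. \tag{8}
$$

Hence $\mathbf u=\mathbf 0$ by (6), and $\mathbf v=\mathbf 0$ by (7). ∎

**Remark 4.2.** In addition to (6), the statement in [3] assumes that the scatterers are well separated, with $U_j=\overline{V_j}\approx\mathbf g_j$. That assumption and the decay estimate in [3, Proposition 2.1] explain why (6) is physically reasonable. Neither is used above.

**Remark 4.3.** The bound 1 in (6) cannot be raised, even for matrices (4), if the $\mathbf g_k$ are allowed to be arbitrary unit vectors. Take $M=2$, $\mathbf a=(1,1)$ and $\mathbf g_1^*\mathbf g_2=c\in(0,1)$, with the other $\mathbf g_k$ orthogonal to $\mathbf g_1$ and $\mathbf g_2$. An SVD of $P$ is given by

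$$
\sigma_\pm=1\pm c,\qquad U_\pm=\overline{V_\pm}=\frac{\mathbf g_1\pm\mathbf g_2}{\sqrt{2(1\pm c)}}.
$$

The first two columns of $\mathcal B$ both equal $\frac12(1+c,\,1-c)^T$. Therefore $(2,0,\dots,0)$ is feasible and has the same norm as $\boldsymbol\rho_0$. Here $S=0$ and $\|E\|_1=1+c$, which is arbitrarily close to 1.

### 4.2. Data with additive noise

Keeping a residual in (8) gives an error bound of a standard type [9, 13]. Suppose that $P+\mathcal N$ is recorded, where $\mathcal N$ has spectral norm at most $\delta/M$. Form $\mathcal B=[I+E\ \ S]$ and $\mathbf b_\sigma$ by (4) from the SVD of $P+\mathcal N$.

**Proposition 4.4.** *Assume that this matrix $\mathcal B$, built from the noisy singular vectors, satisfies $\theta:=\|E\|_1+\|S\|_1<1$. Then every minimizer of $\|\boldsymbol\rho\|_{\ell_1}$ subject to $\|\mathcal B\boldsymbol\rho-\mathbf b_\sigma\|_{\ell_1}\le\delta$ obeys*

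$$
\|\boldsymbol\rho-\boldsymbol\rho_0\|_{\ell_1}\le\frac{4\delta}{1-\theta}.
$$

*Proof.* The $M$ entries of $\mathbf b_\sigma-\mathcal B\boldsymbol\rho_0$ are $U_j^*\mathcal NV_j$, so $\boldsymbol\rho_0$ is feasible. A minimizer $\boldsymbol\rho=(\mathbf a-\mathbf u,\mathbf v)$ therefore satisfies (7). Moreover, $\mathbf u=S\mathbf v-E\mathbf u+\mathcal B(\boldsymbol\rho_0-\boldsymbol\rho)$, and the last term has norm at most $2\delta$. Thus $\|\mathbf u\|_{\ell_1}\le\theta\|\mathbf u\|_{\ell_1}+2\delta$. The claim follows because $\|\boldsymbol\rho-\boldsymbol\rho_0\|_{\ell_1}\le2\|\mathbf u\|_{\ell_1}$ by (7). ∎

## 5. Comparison with other proofs

We now list what each earlier method requires when it is applied to Theorem 4.1.

### 5.1. Dual certificates

The proof in [3] uses the invertibility of $I+E$ and the Neumann series bound

$$
\|(I+E)^{-1}\|_1\le(1-\|E\|_1)^{-1}. \tag{9}
$$

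It then solves for a dual vector and estimates its inner products with the columns of $S$. Finally, it invokes the result that such a vector certifies optimality and uniqueness, which has a proof of its own. The vector displayed in [3] is the one for positive reflectivities, and other signs or phases require the corresponding change of right-hand side. None of these steps occurs in section 4.1.

### 5.2. Tropp's recovery condition

Following [15], one solves the constraint for $\mathbf u=(I+E)^{-1}S\mathbf v$ and uses (9) to obtain $\|(I+E)^{-1}S\|_1<1$. The triangle inequality then excludes competitors with $\mathbf v\ne\mathbf 0$, and invertibility excludes those with $\mathbf v=\mathbf 0$. This avoids duality but keeps the inverse and the Neumann series.

### 5.3. The null space property

The shortest earlier argument known to us is the one in [9, Theorems 4.4 and 5.15] and [14, Theorem 5.10]. Adapted to $\mathcal B$, it has two stages.

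(i) For every nonzero null vector $(-\mathbf u,\mathbf v)$, derive $(1-\|E\|_1)\|\mathbf u\|_{\ell_1}\le\|S\|_1\|\mathbf v\|_{\ell_1}$. Rule out $\mathbf v=\mathbf 0$, and divide to obtain the strict inequality $\|\mathbf u\|_{\ell_1}<\|\mathbf v\|_{\ell_1}$.

(ii) Prove that this property of the null space implies unique recovery.

Our proof uses the same two triangle inequalities in the opposite order. With (7) in hand first, the intermediate property, the division and the case $\mathbf v=\mathbf 0$ all drop out, and the quantity in the hypothesis appears directly in (8). The saving over this argument is modest. It comes from removing steps and involves no new principle.

## 6. Conclusion

For on-grid scatterers and noiseless Born data, exact recovery by the hybrid ℓ₁ method under the condition $\|E\|_1+\|S\|_1<1$ follows from the two inequalities (7) and (8). No further assumption on the singular vectors, or on the phases of the reflectivities, is needed. The same two inequalities give the single illumination theorem under its coherence hypothesis. They also give an error bound for noisy data whenever the condition holds for the measured singular vectors.
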